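# Learning with Adaptive Discrimination Trees: A Proof by Counting Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract**

This document gives a short proof of termination, correctness and query complexity for the base version of Frohme's "ADT" algorithm [Fro19]. Each transition of the hypothesis is treated as a token that descends the discrimination tree once during the whole run. Two short lemmas and one product then give all results, with explicit constants.

One published claim needs a correction. The symbol bound $\mathcal O(kn^2m+nm\log m)$ holds when access sequences have length $\mathcal O(m)$, as the original proof assumes, and an example shows that it can fail otherwise. A bound valid for every run is proved.

# 1 Introduction

In active automata learning, as introduced by Angluin [Ang87], a learner reconstructs a finite-state system from its behavior. It has two sources of information:

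- **Reset and symbol queries** return the system to its initial state, or apply one input and reveal one output.
- **Equivalence queries** submit a hypothesis, which is either accepted or refuted by a counterexample.

The ADT algorithm organizes these experiments in an *adaptive discrimination tree*, in which the next input may depend on the outputs seen so far.

## 1.1 Statement of the Problem

Let the target have $n$ states and $k$ inputs, and let $m$ be the length of the longest counterexample. The main result on the base algorithm [Fro19, Theorems 2–4] says that it stops after at most $n-1$ rejected hypotheses, returns the target up to isomorphism, and uses

- $\mathcal O(n)$ equivalence queries,
- $\mathcal O(kn^2+n\log m)$ reset queries and
- $\mathcal O(kn^2m+nm\log m)$ symbol queries.

The original proof combines the Myhill–Nerode construction, a separation theorem for the tree, a canonicity lemma for the intermediate hypotheses and a cited decomposition theorem. It then sums the costs over the refinement steps. The aim here is to reach the result with less.

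## 1.2 Scope of This Document

Termination, correctness and the first two bounds are proved without further assumptions. For symbol queries, the bound obtained is

$$\mathcal O\big((\ell+m)(kn^2+n\log m)\big),$$

where $\ell\le n-1$ is the length of the longest access sequence. This is the published bound whenever $\ell\in\mathcal O(m)$. In particular, it is the published bound if $m$ is read as a worst case over all targets with $n$ states.

If $m$ refers to a single run, the published symbol bound is false (Theorem 4). Its proof takes access sequences to be prefixes of counterexamples, which the algorithm does not guarantee.

No result from the literature is used in the proofs. The conditional bounds for the replacement heuristics of [Fro19] are not treated.

## 1.3 Outline

**Chapter 2** fixes the notation and discusses earlier proofs.

**Chapter 3** describes the algorithm in terms of tokens and proves termination and correctness.

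**Chapter 4** counts the queries and shows that the correction is necessary.

**Chapter 5** compares the proofs and states an open question.

# 2 Preliminaries and Related Work

## 2.1 Running Example

For $n\ge3$, the *dial* $\mathcal D_n$ has positions $0,\dots,n-1$ and starts at $0$. It has $n+1$ inputs:

- $a$ advances the dial by one position modulo $n$ and outputs $0$.
- $b_j$, for $0\le j<n$, outputs $1$ if the dial is at $j$ and $0$ otherwise. It then sets the dial to $j$.

Every position is reachable, and $b_j$ separates $j$ from all other positions. Hence no smaller machine has the same behavior.

## 2.2 Formal Definitions

**Definition 1 (Mealy machines).** A Mealy machine has a finite set of states with an initial state, finite alphabets $I$ and $O$, and total transition and output functions $\delta$ and $\lambda$, extended to words as usual. Two machines are *equivalent* if they give the same output on every input word. A machine is *minimal* if no equivalent machine has fewer states.

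The target $\mathcal M$ is minimal, with state set $Q$, where $|Q|=n$ and $|I|=k$. Minimality is no restriction, since minimizing the target changes no answer. For $x,v\in I^*$, let $q(x)$ be the target state reached by $x$, and put

$$mq(x,v)=\lambda_{\mathcal M}(q(x),v).$$

Obtaining this word costs one reset and $|x|+|v|$ symbol queries. Counterexamples come with their target outputs. Their lengths are at most $m$, where $m\ge2$.

**Definition 2 (Tests).** A *test* is a finite decision tree that applies inputs without resetting. The outputs read so far determine the next input or the decision to stop. The *outcome after $x$* is the output word that the test reads when it is started after a reset and the word $x$. It depends only on $q(x)$.

If $mq(x,v)\ne mq(y,v)$, the test $t(x,y,v)$ applies $v$ symbol by symbol. It stops as soon as the output read so far is not a common prefix of $mq(x,v)$ and $mq(y,v)$. It therefore applies at most $|v|$ symbols, and its outcomes after $x$ and after $y$ differ.

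## 2.3 Earlier Proofs

Discrimination trees are due to Kearns and Vazirani [KV94]. The binary search on counterexamples is due to Rivest and Schapire [RS93]. Lemma 2 is their argument, phrased as a search for unequal neighbors as in [IS14]. Howar's Observation Pack algorithm [How12] combines the two techniques, and unified accounts are given in [BDGW97] and [Isb15]. Letting a transition point to a node of the tree is an implementation device of the TTT algorithm [IHS14]. The tokens below are these pointers, used as the basis of the proof.

Van Heerdt, Sammartino and Silva [HSS17] describe a learner's data by one map into the target's states and one map out of them. They measure progress by the target states reached. Lemma 1 and Theorem 2 are elementary instances of this viewpoint.

Vaandrager, Garhewal, Rot and Wißmann [VGRW22] obtain the same asymptotic bounds for a different algorithm, $L^\#$, which was designed for simplicity. Their proof uses apartness on an observation tree and a norm with three summands that grows under each of four rules. Their symbol bound assumes $n\in\mathcal O(m)$ (Theorem 3.15 in the arXiv version). Wißmann [Wiß26] has verified an explicit query bound for $L^\#$ in Agda.

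The ingredients used here are thus known. The contribution is the reduced argument for the complete ADT base algorithm, together with Theorem 4.

# 3 Active Automata Learning with Tokens

## 3.1 Preliminaries

**Definition 3 (Tree and tokens).** The learner keeps a rooted tree whose inner nodes carry tests and whose edges carry outcomes. Input words, called *tokens*, lie on the nodes. Each leaf has one *owner*, which is a token lying on it.

The set $S$ collects the words that have become owners. These are the access sequences. When a word $s$ first enters $S$, the learner queries $mq(s,i)$ for every $i\in I$ and puts the token $si$ on the root. The tokens are therefore the words in $\{\varepsilon\}\cup SI$.

**Definition 4 (Hypothesis).** When all tokens lie on leaves, the hypothesis $\mathcal H$ has state set $S$, initial state $\varepsilon$, and

$$\lambda_{\mathcal H}(s,i)=mq(s,i),\qquad \delta_{\mathcal H}(s,i)=\text{the owner of the leaf on which } si \text{ lies}.$$

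A *discrepancy* is a pair $\langle s,c\rangle\in S\times I^*$ for which $mq(s,c)$ has been observed and differs from $\lambda_{\mathcal H}(s,c)$.

## 3.2 Base Algorithm

The algorithm consists of four procedures.

> **Move($x$)**, for a token $x$ on an inner node. Run the node's test after $x$, and move $x$ along the edge labeled with the outcome. If that edge is missing, create it, ending in a new leaf owned by $x$.
>
> **Close.** Move tokens, in any order, until all lie on leaves.
>
> **Initialize.** Create a single leaf owned by $\varepsilon$. Close.
>
> **Refine($s,c$)**, for a discrepancy $\langle s,c\rangle$.
> 1. By Lemma 2, find an owner $y$, a token $x$ on its leaf and a word $v$ with $mq(x,v)\ne mq(y,v)$.
> 2. Turn this leaf into an inner node with the test $t(x,y,v)$.
> 3. Move($y$). Move($x$). Close.

After initializing, the learner submits hypotheses until one is accepted. A counterexample $c$ causes Refine($\varepsilon,c$).

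Before the next submission, the learner may refine with further discrepancies of two kinds:

- $\langle\varepsilon,c\rangle$, where $c$ is a counterexample already received;
- $\langle s,c\rangle$, where $c$ is the word that some test applied after $s$.

Both are detected without queries. They are the counterexample reuse and the consistency check of [Fro19]. Their order plays no role below.

### 3.2.1 Relation to the Original Description

This is the algorithm of [Fro19, Section 3.2] in other notation.

*Tree.* Cutting the original tree at its reset nodes gives the tests, and the piece inserted by `splitLeaf` is $t(x,y,v)$. A missing edge corresponds to an unexpected output during sifting. The original runs the root test directly after an output query. Charging a separate reset for it only increases the counts.

*Transitions.* The token $si$ is the transition $\langle s,i\rangle$. After a split it resumes from the split node, as in the example and the cost analysis of [Fro19]. Restarting from the root, as the pseudocode there does, leads to the same leaf and only repeats queries, which the cache of [Fro19, Section 5.4] answers.

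*Discrepancies.* The original treats counterexamples as words, so $\langle s,c\rangle$ becomes $sc$. Every prefix of $s$ is an owner, so $\mathcal H$ passes through these prefixes when it reads $s$. The function $f$ of Lemma 2 is then constant on the first $|s|+1$ positions, and the same triples $x,y,v$ are possible. Since $|s|<n$, the longer search costs $\mathcal O(\log n)$ more queries per refinement. The term $kn^2$ absorbs them.

### 3.2.2 Example

Let the target be $\mathcal D_n$. For $j=1,\dots,n-1$, let the $j$-th counterexample be $b_{j-1}\,a\,b_j$. By induction, the situation before this counterexample is as follows:

- $S=\{\varepsilon,a,\dots,a^{j-1}\}$.
- The tree is a chain of the one-symbol tests $b_1,\dots,b_{j-1}$.
- Outcome $1$ of $b_t$ leads to the leaf of $a^t$, and the path of outcomes $0$ leads to the leaf of $\varepsilon$.

For $j=1$ this is the initial leaf. In the induction step, $b_{j-1}a$ takes $\mathcal H$ through $a^{j-1}$ to $\varepsilon$, where $b_j$ outputs $0$. The target outputs $1$, so the word is indeed a counterexample.

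The word $b_{j-1}$ reaches the same target state as $a^{j-1}$, so no suffix separates them. The only possible decomposition is therefore $x=a^j$, $y=\varepsilon$, $v=b_j$. It extends the chain by $b_j$ and adds $a^j$ to $S$.

Nothing else is added. Every test already has both edges, so Close creates no leaf. The new hypothesis tracks positions $0,\dots,j$ exactly, so it answers all counterexamples received so far correctly. Finally, the tests have length one, and $\lambda_{\mathcal H}$ is correct on single symbols by definition.

### 3.2.3 Termination & Correctness

**Lemma 1 (Same state, same leaf).** *If two tokens $x,x'$ lie on leaves and $q(x)=q(x')$, they lie on the same leaf.*

*Proof.* Both started at the root, and no test or edge is ever altered. At each inner node they had the same outcome and took the same edge. ∎

**Lemma 2 (Decomposition, after [RS93]).** *From a discrepancy $\langle s,c\rangle$, at most $\lceil\log_2|c|\rceil$ evaluations of $mq$ yield an owner $y$, a token $x$ on its leaf, and a word $v$ with $|v|<|c|$ and $mq(x,v)\ne mq(y,v)$.*

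*Proof.* Cut $c$ after the first wrong output, leaving $c_1\cdots c_r$. For $0\le j<r$, let

$$s_j=\delta_{\mathcal H}(s,c_1\cdots c_j),\qquad f(j)=\text{the last symbol of } mq(s_j,\,c_{j+1}\cdots c_r).$$

Then $f(0)$ is the last output of the target and $f(r-1)$ is the last output of $\mathcal H$. These values are known and different.

If $f$ differs at the ends of an interval, it differs at the ends of one of its halves. Binary search therefore finds $j$ with $f(j-1)\ne f(j)$. Take $x=s_{j-1}c_j$, $y=s_j$ and $v=c_{j+1}\cdots c_r$. By Definition 4, $x$ lies on the leaf of $y$. The words $mq(x,v)$ and $mq(y,v)$ end in $f(j-1)$ and $f(j)$. ∎

**Theorem 1 (Termination).** *The algorithm stops with an accepted hypothesis after at most $n-1$ refinements. At most $n-1$ hypotheses are rejected.*

*Proof.* *Progress:* In Refine, $y$ and $x$ have different outcomes, so each creates a leaf. Thus $y$ is at once an owner again. The token $x$ was not an owner, since it lay on the leaf of $y$, and it now enters $S$.

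*Bound:* Different owners lie on different leaves. By Lemma 1, $q$ is injective on $S$, so $|S|\le n$. Hence there are at most $n-1$ refinements, at most $n-1$ inner nodes and at most $kn+1$ tokens.

A token leaves each inner node at most once, so the whole run contains at most

$$(kn+1)(n-1)\tag{1}$$

moves. In particular, Close always ends. Every rejection causes a refinement, which proves the claim. ∎

**Theorem 2 (Correctness).** *For the accepted hypothesis, $q\colon S\to Q$ is an isomorphism from $\mathcal H$ to $\mathcal M$.*

*Proof.* Since $\mathcal H$ is equivalent to the minimal machine $\mathcal M$, it has at least $n$ states. The injection $q$ is therefore a bijection.

By Lemma 1, the token $si$ lies on the leaf of the owner that reaches $q(si)$. Thus

$$q(\delta_{\mathcal H}(s,i))=q(si)=\delta_{\mathcal M}(q(s),i).$$

Initial states and outputs correspond by Definition 4. ∎

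As in [Fro19], both theorems tolerate replacements of the tree. Suppose that, finitely often between refinements, the tree is exchanged for one that leads each $s\in S$ to a leaf of its own, and that all tokens are sifted again. Lemma 1 holds for each new tree, each tree admits finitely many moves, and $S$ never shrinks. The proofs remain valid, except for the total (1).

# 4 Evaluation

## 4.1 Theoretical Analysis

**Theorem 3 (Query bounds).** *Let $\ell$ be the length of the longest access sequence. Then $\ell\le n-1$, and the algorithm uses at most*

- *$n$ equivalence queries,*
- *$R=kn^2+(n-1)(\lceil\log_2m\rceil+3)$ reset queries and*
- *$(\ell+m)R$ symbol queries.*

*Proof.* *Lengths:* The set $S$ is prefix-closed and has at most $n$ elements, so $\ell\le n-1$. The word in a discrepancy comes from a counterexample or from an earlier test, and the test built from it is shorter. By induction, these words have length at most $m$, and tests apply at most $m-1$ symbols.

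*Equivalence queries:* By Theorem 1, there are at most $n-1$ rejections and one acceptance.

*Reset queries:* The outputs of $\mathcal H$ cost at most $kn$ resets. The moves cost at most $(kn+1)(n-1)$, by (1). Each refinement also spends at most $\lceil\log_2m\rceil$ resets on the search and two on $mq(x,v)$ and $mq(y,v)$. The sum is at most $R$.

*Symbol queries:* Each reset is followed by a word of $S$ and at most $m$ further symbols. ∎

**Corollary 1 (The published symbol bound).** *The algorithm uses $\mathcal O(kn^2m+nm\log m)$ symbol queries in each of the following cases:*

1. *$\ell\in\mathcal O(m)$;*
2. *$n\in\mathcal O(m)$;*
3. *$|O|\ge2$, and $m$ bounds the counterexample length over all targets with $n$ states.*

*Proof.* The first two cases follow from Theorem 3. For the third, let $n\ge2$ and take the $n$-state target that outputs $0$ in its first $n-1$ steps and $1$ afterwards. The first hypothesis outputs only $0$. Every counterexample to it has length at least $n$, so $m\ge n$. ∎

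## 4.2 Short Counterexamples

The running example shows that $\ell$ cannot be dropped from Theorem 3.

**Theorem 4 (Failure of the symbol bound for single runs).** *For every $n\ge3$, there is a run with $k=n+1$ and $m=3$ that uses at least $\binom n2^2$ symbol queries, even with a query cache. For these parameters, $kn^2m+nm\log_2m\in\mathcal O(n^3)$.*

*Proof.* Take the run of Section 3.2.2. Its final tree is the chain $b_1,\dots,b_{n-1}$, and $S=\{a^h:0\le h<n\}$.

For $j\ge1$, the token $a^hb_j$ ends on the leaf of $a^j$, so it has passed the tests $b_1,\dots,b_j$. Each of the words

$$a^h\,b_j\,b_t\qquad(0\le h<n,\quad 1\le t\le j<n)$$

has therefore been evaluated from the initial state.

None of these words is a prefix of another or of a counterexample. Even with a cache, each must be applied to the target after a separate reset. Their total length is

$$\binom n2\sum_{h=0}^{n-1}(h+2)\ \ge\ \binom n2^2.\qquad∎$$

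This run has binary outputs, unique decompositions, no internal counterexamples and no states discovered during Close. The failure therefore does not depend on how those details are implemented. The cost is $\Theta(kn^3)$, which matches Theorem 3 for these parameters.

# 5 Summary and Future Work

## 5.1 Summary

The table lists the tools that the proofs use for each task.

| Task | ADT in [Fro19] | $L^\#$ in [VGRW22] | This document |
|---|---|---|---|
| At most $n$ states | Separation at lowest common ancestors and canonicity lemma | Apartness and functional simulations | Lemma 1 |
| Progress | Cited decomposition | Weak co-transitivity and recursive conflict reduction | Lemma 2 |
| Isomorphism | Myhill–Nerode construction | Result stated as equivalence | Lemma 1 again |
| Query count | Sums over refinement steps | Three-part norm, checked for four rules | Tokens times inner nodes |

Two things account for the saving. First, nothing has to be proved about the minimality or canonicity of intermediate hypotheses, or about their agreement with earlier observations. A state is a token that opened a leaf, so states found by counterexamples, by consistency checks and by unexpected outputs need no separate arguments. Second, costs are counted once for the whole run, because tokens only move downwards.

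## 5.2 Future Work

Every state of $\mathcal D_n$ can be reached with one symbol, yet the learner keeps access sequences of length up to $n-1$. Exchanging an owner for a shorter token would shorten later queries. It would also send $k$ new tokens through the tree, so the count (1) would no longer apply. It is left open whether some exchange rule gives the published symbol bound on every run while keeping the reset bound.
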